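# Top-k Consistency of Listwise Ranking Methods: An Exact Condition and Sharp Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when, and how fast, minimizing a listwise surrogate loss yields the correct top $k$ positions in a ranking of $n$ objects. Xia, Liu and Li proved that order sensitive losses are consistent on order preserving probability spaces. We replace their sufficient condition on the probability space by a necessary and sufficient one. We then strengthen the conclusion from a statement about exact minimizers to regret bounds. For smooth losses with a margin, we obtain a square-root bound on order preserving spaces whose constant is independent of $n$ and $k$ and optimal within a factor of two. For top-$k$ ListMLE with $k\ge2$, we determine the best possible bound up to absolute constants: surrogate regret $\varepsilon$ gives true regret of order $\min\{(nk\varepsilon)^{1/2},(k^2\varepsilon)^{1/3}\}$. On long lists the exponent is therefore $1/3$. Linearly decreasing position weights restore the exponent $1/2$ for all list lengths.

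## 1 Introduction

Listwise methods such as ListNet [4], RankCosine [13] and ListMLE [17] learn one score per object and rank by sorting the scores. Their consistency with the 0-1 loss on whole permutations was established in [17], following the analysis of classification in [1] [18]. Xia, Liu and Li [16] treated the top-$k$ true loss, which checks only the first $k$ positions. Their main theorem says that every order sensitive loss is consistent if the probability space preserves the order of $n-1$ suitable pairs of objects.

This theorem leaves two questions open. The first is whether its assumption on the probability space is needed. The second is what happens when the surrogate risk is minimized only approximately, as it is in any learning algorithm.

To our knowledge, later work answers neither question. The regret bounds in [5] [14] [3] concern DCG-like measures. These are weighted sums of utilities of single objects, which the top-$k$ true loss in general is not. Convex surrogates can be consistent on all distributions only when sorting by an expected utility is optimal [2], so a restriction on the distribution is natural here. Position-aware ListMLE was proposed in [8], where its consistency with NDCG was studied. Low-dimensional surrogates for the 0-1 loss were shown in [10] to be consistent when one label has most of the probability. For unrestricted distributions, the bound in [11] for the 0-1 loss deteriorates with the number of labels, which is $n!/(n-k)!$ in our setting.

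We answer both questions. All order sensitive losses are consistent if and only if the probability space has a stochastic dominance property (Theorem 10). This contains the theorem of [16] and covers distributions that it misses. We then prove regret bounds for a general class of losses (Theorem 17) and for all three losses proposed in [16]. For top-$k$ ListMLE, the upper and lower bounds match in $n$, $k$ and the regret simultaneously (Theorem 19 and Proposition 20). We do not assume that the data follow the Luce model.

Section 2 recalls the framework of [16], and Section 3 introduces dominance and margins. Section 4 contains the analysis and its application to existing losses. Section 5 concludes.

## 2 Top-k ranking framework

Let $n\ge2$, $1\le k\le n$ and $[n]=\{1,\dots,n\}$. We identify a top-$k$ subgroup of permutations with the *list* $y=(y_1,\dots,y_k)$ of its first $k$ objects. The set of lists is $Y_k$, and $\iota=(1,\dots,k)$. The order sensitive losses of [16] depend on the ground truth only through its list [16, Proposition 5], so we take lists as labels.

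A *ranking* is a permutation $\sigma$ of $[n]$, where $\sigma(r)$ is the object at position $r$. Permutations act on lists entrywise, and on score vectors by $(\sigma g)_{\sigma(i)}=g_i$. Thus $\sigma\iota$ is the top-$k$ list of $\sigma$, and $\sigma[c]$ is the set of its first $c$ objects. We say that $\sigma$ *sorts* $g\in\mathbb R^n$ if $g_{\sigma(1)}\ge\dots\ge g_{\sigma(n)}$.

Let $t_{ij}$ be the transposition of $i$ and $j$. Let $Y_{ij}$ be the set of lists in which $i$ appears and $j$ appears later or not at all. Then $t_{ij}$ exchanges $Y_{ij}$ and $Y_{ji}$ and fixes all other lists.

Fix an input, and let $p$ be the conditional distribution of its label. For a surrogate loss $\phi$, put $Q(g)=\sum_y p(y)\phi(g,y)$. The *true regret* and the *surrogate regret* are
$$\delta(\sigma)=\max_y p(y)-p(\sigma\iota),\qquad \varepsilon(g)=Q(g)-\inf Q .$$
A ranking is *Bayes* if its true regret is zero. The loss is *consistent at $p$* if every ranking that sorts a minimizer of $Q$ is Bayes.

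**Definition 1.** *Write $i\succeq j$ if $p(y)\ge p(t_{ij}y)$ for all $y\in Y_{ij}$, and $i\succ j$ if all these inequalities are strict. A top-$k$ tree is a tree on $[n]$ with root $1$ in which the parent of $j$ is $j-1$ for $2\le j\le k$, and lies in $\{k,\dots,j-1\}$ for $j>k$. We call $p$ order preserving if, after renumbering the objects, $i\succ j$ for every parent-child pair $(i,j)$ of some top-$k$ tree. If this holds with $\succeq$, we call $p$ weakly order preserving.*

For such $p$ we always use this numbering.

**Definition 2.** *A nonnegative differentiable loss $\phi$ is order sensitive if the following hold for all $i\ne j$.*

- *(S1) $\phi(t_{ij}g,t_{ij}y)=\phi(g,y)$.*
- *(S2) If $g_i\le g_j$ and $y\in Y_{ij}$, then $\phi(g,y)\ge\phi(g,t_{ij}y)$.*
- *(S3) If $g_i<g_j$, then (S2) is strict for some $y$. If $g_i=g_j$, then $\partial_i\phi(g,t_{ij}y)>\partial_i\phi(g,y)$ for some $y\in Y_{ij}$.*

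**Theorem 3** ([16, Theorem 8]). *If $p$ is order preserving, then every order sensitive loss is consistent at $p$.*

We reuse a pairing identity from [16] [17], of a kind familiar from the theory of functions decreasing in transposition [6]. Under (S1),
$$Q(g)-Q(t_{ij}g)=\sum_{y\in Y_{ij}}\big(p(y)-p(t_{ij}y)\big)\big(\phi(g,y)-\phi(g,t_{ij}y)\big).\tag{1}$$
Under (S2), the right side is nonnegative when $i\succeq j$ and $g_i\le g_j$.

## 3 Dominance and margins

We introduce one property of probability spaces and one property of losses.

### 3.1 Dominance ordered probability spaces

The list $\sigma^{-1}y$ records the positions that $\sigma$ gives to the true top-$k$ objects. We compare rankings through the distribution of this list.

**Definition 4.** *A function $F:Y_k\to\mathbb R$ is monotone if $F(u)\le F(t_{ab}u)$ whenever $a<b$ and $u\in Y_{ab}$. It is admissible if, in addition, $F\circ t\ne F$ for every transposition $t$. A set $I\subseteq Y_k$ is a lower set if $-\mathbf 1_I$ is monotone. The $F$-cost of a ranking is $C_F(\sigma)=\sum_y p(y)F(\sigma^{-1}y)$.*

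The underlying partial order is the Bruhat order. The set $\{\iota\}$ is a lower set, because $\iota\notin Y_{ba}$ for $a<b$.

For an example of a monotone function, take $c_1\le\dots\le c_n$. Let $B_i$ be the expected Borda count of object $i$, where position $r$ of the label earns $k+1-r$. Then
$$F_c(u)=\sum_{r\le k}(k+1-r)c_{u_r}\quad\text{has cost}\quad C_{F_c}(\sigma)=\sum_{r\le n} c_rB_{\sigma(r)}.\tag{2}$$
For $u\in Y_{ab}$, the increment $F_c(t_{ab}u)-F_c(u)$ is a positive multiple of $c_b-c_a$. Hence $F_c$ is admissible when $c$ is strictly increasing.

**Definition 5.** *We call $p$ dominance ordered if, for every non-Bayes ranking $\sigma$, there are a distribution $\mu$ on rankings and a transposition $t$ such that*
$$\sum_\tau\mu_\tau\,p(\tau I)\ge p(\sigma I)\tag{3}$$
*for every lower set $I$, with strict inequality when $tI\ne I$.*

In words, each wrong ranking is stochastically dominated by a random ranking. Order preservation is the case in which a single exchange of objects supplies the better ranking.

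**Proposition 6.** *If $p$ is weakly order preserving, then $\iota$ is a mode of $p$. If $p$ is order preserving, then it is dominance ordered.*

*Proof.* Suppose $\sigma\iota\ne\iota$. Then some child $j$ precedes its parent $i$ in $\sigma$, say at positions $a<b$. For $\tau=t_{ij}\sigma$ and any lower set $I$,
$$p(\tau I)-p(\sigma I)=\sum_{u\in Y_{ab}}\big(p(\tau u)-p(t_{ij}\tau u)\big)\big(\mathbf 1_I(u)-\mathbf 1_I(t_{ab}u)\big)\ge0,$$
since $\tau u\in Y_{ij}$. If $i\succ j$ and $t_{ab}I\ne I$, the inequality is strict.

Each such exchange increases $\sum_r r\sigma(r)$, so repeated exchanges end at a ranking with list $\iota$. Taking $I=\{\iota\}$ shows that $\iota$ is a mode. Thus every non-Bayes $\sigma$ has $\sigma\iota\ne\iota$, and the first paragraph gives (3). □

### 3.2 Surrogate losses with a margin

Order sensitivity alone gives no regret bound. The loss $\exp(-g_{y_1})$ is order sensitive, but adding a large constant to all scores makes its regret arbitrarily small, whatever the ranking. We therefore quantify (S2).

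Fix weights $\alpha_1\ge\dots\ge\alpha_k>\alpha_{k+1}=0$, and call $\gamma=\min_{r\le k}(\alpha_r-\alpha_{r+1})$ their *gap*. Let $v_i(y)=\alpha_r$ if $y_r=i$, and $v_i(y)=0$ if $i$ is absent from $y$. Put $w_i=\sum_yp(y)v_i(y)$. Then
$$w_i-w_j=\sum_{y\in Y_{ij}}\big(p(y)-p(t_{ij}y)\big)\big(v_i(y)-v_j(y)\big).\tag{4}$$

**Definition 7.** *A nonnegative loss has margin $\alpha$ if it satisfies (S1) and*
$$\phi(g,y)-\phi(g,t_{ij}y)\ge(g_j-g_i)\big(v_i(y)-v_j(y)\big)$$
*whenever $g_i\le g_j$ and $y\in Y_{ij}$. It is $L$-smooth if its gradient in $g$ is $L$-Lipschitz in the Euclidean norm.*

For a loss with margin $\alpha$, (1) and (4) give
$$Q(g)-Q(t_{ij}g)\ge(g_j-g_i)(w_i-w_j)\qquad\text{if } i\succeq j\text{ and } g_i\le g_j.\tag{5}$$

## 4 Theoretical analysis

We first prove the exact condition for consistency and compare it with order preservation for different $k$. We then derive regret bounds and apply them to existing losses.

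### 4.1 Statistical consistency

Two propositions lead to the main theorem. The first adapts the standard duality between best responses and dominance by mixed strategies [12].

**Proposition 8.** *The distribution $p$ is dominance ordered if and only if, for every admissible $F$, all minimizers of $C_F$ are Bayes.*

*Proof.* By decomposition into sublevel sets, the monotone functions are exactly the functions $F=\text{const}-\sum_I\lambda_I\mathbf 1_I$, where $I$ runs over lower sets and $\lambda\ge0$. Increments of monotone functions cannot cancel. Hence $F\circ t\ne F$ if and only if $\sum_{I:\,tI\ne I}\lambda_I>0$.

Fix $\sigma$. It minimizes $C_F$ exactly when $\lambda$ belongs to the cone
$$K=\Big\{\lambda\ge0:\ \sum_I\lambda_I\big(p(\tau I)-p(\sigma I)\big)\le0\ \text{ for all }\tau\Big\}.$$
This cone is closed under addition. So it yields no admissible $F$ if and only if there is a single $t$ such that $\sum_{I:\,tI\ne I}\lambda_I\le0$ on all of $K$. By Farkas' lemma, this holds for $t$ if and only if some $\mu\ge0$ satisfies
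$$\sum_\tau\mu_\tau\big(p(\tau I)-p(\sigma I)\big)\ge\mathbf 1[tI\ne I]\quad\text{for all lower sets }I.$$
Such a $\mu$ is nonzero, because admissible functions exist. Up to rescaling $\mu$, this is the condition of Definition 5. □

**Proposition 9.** *A ranking $\sigma$ sorts a minimizer of $Q$ for some order sensitive loss if and only if $\sigma$ minimizes $C_F$ for some admissible $F$.*

*Proof.* Let $\xi=(-1,-2,\dots,-n)$.

First, suppose that $\sigma$ sorts a minimizer $g$. The vector $s=\sigma^{-1}g$ is nonincreasing. For small $\lambda>0$, define
$$F(u)=\phi(s,u)+\lambda\langle\nabla\phi(s,u),\xi\rangle .$$
Given $a<b$ and $u\in Y_{ab}$, let $f(x)=\phi(x,t_{ab}u)-\phi(x,u)$. Then $F(t_{ab}u)-F(u)=f(s)+\lambda\langle\nabla f(s),\xi\rangle$. By (S2), $f$ is nonnegative on the ray from $s$ in direction $\xi$. The increment is therefore nonnegative if $f(s)=0$, and it is positive for small $\lambda$ if $f(s)>0$. So $F$ is monotone.

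If $s_a>s_b$, then (S3) gives a $u$ with $f(s)>0$. If $s_a=s_b$, note that $f$ vanishes on the hyperplane $x_a=x_b$ by (S1). Hence $\langle\nabla f(s),\xi\rangle=(b-a)\partial_af(s)$, which is positive for some $u$ by (S3). Thus $F$ is admissible.

By (S1), $C_F(\tau)=Q(\tau s)+\lambda\langle\nabla Q(\tau s),\tau\xi\rangle$. This equals $\min Q$ if $\tau s$ minimizes $Q$, and otherwise it exceeds $\min Q$ for small $\lambda$. Therefore $\sigma$ minimizes $C_F$.

Second, let $F$ be admissible and let $\sigma$ minimize $C_F$. We may assume $F\ge0$. Define
$$q_\tau(g)=\frac{e^{\langle g,\tau\xi\rangle}}{\sum_\rho e^{\langle g,\rho\xi\rangle}},\qquad \pi_\tau(g)=\frac{\omega(q_\tau(g))}{\sum_\rho\omega(q_\rho(g))},\qquad \phi(g,y)=\sum_\tau\pi_\tau(g)F(\tau^{-1}y),$$
where $\omega(x)=\big(x-\tfrac1{2\,n!}\big)_+^2$. If $\tau$ sorts $g$, then $q_\tau(g)\ge1/n!$. So $\phi$ is well defined and continuously differentiable, and it satisfies (S1).

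Let $t=t_{ij}$, $y\in Y_{ij}$ and $g_i\le g_j$. Then
$$\phi(g,y)-\phi(g,ty)=\sum_{\tau:\ j\text{ precedes }i}(\pi_\tau-\pi_{t\tau})\big(F(\tau^{-1}y)-F(\tau^{-1}ty)\big).$$
If $\tau$ puts $j$ and $i$ at positions $a<b$, then $q_\tau/q_{t\tau}=e^{(b-a)(g_j-g_i)}\ge1$. Also $\tau^{-1}ty\in Y_{ab}$, and $t_{ab}$ maps this list to $\tau^{-1}y$. Both factors are thus nonnegative, which proves (S2).

Now choose $\tau$ that sorts $g$ with $j$ before $i$. By admissibility, some $y$ makes its second factor positive. Recall that $\omega'>0$ near $q_\tau(g)$. If $g_i<g_j$, the term of $\tau$ is positive. If $g_i=g_j$, lowering $g_i$ by a small $x$ makes this term at least a positive constant times $x$, while the other terms stay nonnegative. This proves (S3).

Finally, $Q(g)=\sum_\tau\pi_\tau(g)C_F(\tau)\ge C_F(\sigma)$. Equality holds at large positive multiples of $\sigma\xi$, where $\pi_\sigma=1$, and $\sigma$ sorts these vectors. □

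**Theorem 10.** *Every order sensitive loss is consistent at $p$ if and only if $p$ is dominance ordered.*

*Proof.* Combine Propositions 8 and 9. □

By Proposition 6, Theorem 10 contains Theorem 3. The proof of sufficiency is unchanged if scores are restricted to an open permutation-invariant set.

### 4.2 Consistency with respect to k

The exact condition shows which parts of order preservation are needed.

**Proposition 11.** *Let $p$ be dominance ordered with a unique mode. If $B_1>\dots>B_n$, then the mode is $\iota$, and $r\succ r+1$ for all $r\le\min(k,n-1)$. If $k\in\{1,n-1,n\}$, then $p$ is order preserving, with no assumption on the $B_i$.*

*Proof.* By (2) and Proposition 8, every ranking that sorts $B$ is Bayes. Suppose $B_1>\dots>B_n$. Then the mode is $\iota$.

Let $t=t_{r,r+1}$, and suppose $p(u)\le p(tu)$ for some $u\in Y_{r,r+1}$. Choose $c$ with $c_r=c_{r+1}$ and otherwise strictly increasing. The only minimizers of $C_{F_c}$ are the identity and $t$. For small $\lambda>0$, the function $F=F_c+\lambda\mathbf 1_{\{tu\}}$ is admissible. Indeed, its increments under $t$ are zero except for one positive increment, and all its other increments are positive. The perturbation adds $\lambda p(tu)$ to the cost of the identity and $\lambda p(u)$ to the cost of $t$. So the non-Bayes ranking $t$ minimizes $C_F$, contradicting Proposition 8.

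If $k\ge n-1$, there is only one Bayes ranking. The $B_i$ are then distinct, and the first claim applies after renumbering. If $k=1$, the mode $i$ satisfies $i\succ j$ for all $j\ne i$. □

For intermediate $k$, the remaining pairs of the tree can fail.

**Proposition 12.** *For $n=4$ and $k=2$, there is a nonempty open set of distributions that have a unique mode and are dominance ordered, but are not even weakly order preserving.*

*Proof.* Let $p$ be proportional to the following weights.

| list | 12 | 13 | 14 | 21 | 31 | 41 | 23 | 32 | 24 | 42 | 34 | 43 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| weight | 12 | 11 | 10 | 9 | 8 | 7 | 6 | 5 | 2 | 3 | 1 | 2 |

The mode is $(1,2)$, so the parent of object $4$ would have to be $2$ or $3$. Both choices fail, since $p(24)<p(42)$ and $p(34)<p(43)$.

We have $1\succ2\succ3$. Rankings that reverse one of these two pairs are handled as in Proposition 6. The other non-Bayes rankings are $(4,1,2,3)$ and $(1,4,2,3)$. Let $\sigma$ be either one, with object $1$ at position $o$ and objects $4,2,3$ at positions $a<b<c$. Let $\tau$ put $1,2,3,4$ at positions $o,a,b,c$.

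The weight of $\tau u$ minus that of $\sigma u$ is $(2,-1,-1)$ on each of the groups $(oa,ob,oc)$ and $(ao,bo,co)$. On the group $(ab,ba,ac,bc,ca,cb)$ it is $(3,3,0,-5,2,-3)$. The first two groups are chains, and the third is ordered by $ab<\{ba,ac\}<\{bc,ca\}<cb$. In each group, every nonempty proper downward closed subset has a positive sum.

Hence $p(\tau I)>p(\sigma I)$ unless $I$ is a union of groups. In that case $\tau I=\sigma I$ and $t_{ab}I=I$. This verifies Definition 5. All numerical inequalities used are strict, so they persist near $p$. □

### 4.3 Regret bounds

We now bound $\delta(\sigma)$ in terms of $\varepsilon(g)$, for any $\sigma$ that sorts $g$. Each bound has the form $\delta\le\Gamma(\varepsilon)$ with $\Gamma$ concave and increasing. If its hypothesis holds for almost every input, Jensen's inequality gives the same bound between the excess true risk and the excess surrogate risk, both taken over all measurable predictors.

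We split the regret into the cost of choosing a wrong top-$k$ set and the cost of ordering the right set wrongly. In Propositions 13–15, $p$ is weakly order preserving, $\phi$ satisfies (S1) and (S2), and $\sigma$ sorts $g$. Let $m_i$ be the probability that object $i$ appears in the label.

**Proposition 13.** *There are $g^\circ$ and a ranking $\sigma^\circ$ sorting it such that $Q(g^\circ)\le Q(g)$ and $\sigma^\circ[k]=[k]$. The difference $d_1=\delta(\sigma)-\delta(\sigma^\circ)$ is either zero, or satisfies $0<d_1\le m_a-m_b$ for some ancestor $a$ of some $b$ with $g_a\le g_b$.*

*Proof.* Let $S=\sigma[k]$, and assume $S\ne[k]$. The only $k$-set closed under taking parents is $[k]$. So some $j\in S$ has its parent $i$ outside $S$, and then $g_i\le g_j$. Replace $(g,\sigma)$ by $(t_{ij}g,t_{ij}\sigma)$. By (1), $Q$ does not increase. The sum of the elements of the top-$k$ set decreases, so repetition ends with the set $[k]$. This defines $g^\circ$ and $\sigma^\circ$.

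Let $\rho$ be the product of these transpositions, and let $M(U)$ be the probability that the label has underlying set $U$. Every ordering $y$ of $S$ satisfies $p(\rho y)\ge p(y)$. Hence $0\le d_1\le M([k])-M(S)$.

We claim that $M(U-b+a)\ge M(U)$ if $a$ is an ancestor of $b$, $b\in U$ and $a\notin U$. This is clear when $a$ is the parent of $b$. Otherwise take $c$ strictly between them and use induction on the distance. If $c\in U$, replace $c$ by $a$ and then $b$ by $c$. If $c\notin U$, replace $b$ by $c$ and then $c$ by $a$. Thus all terms are nonnegative in
$$m_a-m_b=\sum_{U\ni b,\ U\not\ni a}\big(M(U-b+a)-M(U)\big).$$

Write $[k]\setminus S=\{a_1,\dots,a_l\}$ and $S\setminus[k]=\{b_1,\dots,b_l\}$. Each $a_s$ is an ancestor of $b_s$, and $g_{a_s}\le g_{b_s}$. Transform $S$ into $[k]$ by the replacements $b_s\to a_s$, performed in each of the $l$ cyclic orders. A given replacement acts on a different set in each order. Therefore
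$$l\,\big(M([k])-M(S)\big)\le\sum_s(m_{a_s}-m_{b_s}),$$
and one of the pairs is as required. □

Now suppose $\sigma[k]=[k]$, and let $J=\{c<k:\sigma[c]\ne[c]\}$. Cutting $[k]$ after every $c\notin J$ divides it into intervals, which we call *blocks*. Let $H$ be the set of lists obtained from $\iota$ by permuting within blocks, so that $\sigma\iota\in H$. Let $\bar g$ be $g$ with its first $k$ coordinates arranged in nonincreasing order.

We use Mader's theorem [9]: a finite connected vertex-transitive simple graph of degree $D$ is $D$-edge-connected. By Menger's theorem, any two of its vertices are then joined by $D$ edge-disjoint paths.

**Proposition 14.** *Suppose $\sigma[k]=[k]$ and $\delta(\sigma)>0$. Then $Q(\bar g)\le Q(g)$. Moreover, there are $c\in J$ and a vector $g'$, obtained from $g$ by permuting within blocks, such that $Q(g')\le Q(g)$, $g'_c\le g'_{c+1}$, and*
$$\Delta_c:=\sum_{y\in H\cap Y_{c,c+1}}\big(p(y)-p(t_{c,c+1}y)\big)\ge\delta(\sigma).$$

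*Proof.* As long as the current list differs from $\iota$, some object $c+1$ precedes $c$ in it. This forces $c\in J$. Apply $t_{c,c+1}$ to the scores and to the ranking. The list stays in $H$ and loses one inversion, and $Q$ does not increase by (1). The process ends at $\bar g$.

Every $c\in J$ is used at some step, since the other exchanges preserve the set of positions occupied by objects $1,\dots,c$. The score vector just before that step is a suitable $g'$ for $c$.

It remains to choose $c$. Join each $y\in H$ to $t_{c,c+1}y$ for all $c\in J$. This is a Cayley graph of the product of the symmetric groups of the blocks. It is connected and vertex-transitive, of degree $|J|$. Hence there are $|J|$ edge-disjoint paths from $\iota$ to $\sigma\iota$. Along each path, the absolute changes of $p$ sum to at least $\delta(\sigma)$. Over all edges they sum to $\sum_{c\in J}\Delta_c$. So some $\Delta_c$ is at least $\delta(\sigma)$. □

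These two propositions reduce the problem to a single pair of objects, with no factor depending on $n$ or $k$.

**Proposition 15.** *Let $\beta\ge0$. Suppose that $w_a-w_b\le\beta$ whenever $a$ is an ancestor of $b$ and some $g'$ satisfies $Q(g')\le Q(g)$ and $g'_a\le g'_b$. Then $\gamma\,\delta(\sigma)\le2\beta$.*

*Proof.* For each parent-child pair $(i,j)$, (4) gives
$$w_i-w_j\ge\gamma\sum_{y\in Y_{ij}}\big(p(y)-p(t_{ij}y)\big)\ge\gamma(m_i-m_j).$$
Summing along a path of the tree and using Proposition 13 gives $\gamma d_1\le\beta$. The first inequality also gives $w_c-w_{c+1}\ge\gamma\Delta_c$. So Proposition 14, applied to $(g^\circ,\sigma^\circ)$, gives $\gamma\delta(\sigma^\circ)\le\beta$. □

The relation $\succeq$ need not be transitive, so distant pairs require one more step.

**Proposition 16.** *Let $p$ be weakly order preserving and let $\phi$ have margin $\alpha$. If $a$ is an ancestor of $b$ and $g_a\le g_b$, then $\varepsilon(g)\ge(g_b-g_a)(w_a-w_b)$.*

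*Proof.* Sort the scores along the path from $a$ to $b$ by exchanging misordered neighbors, and call the result $g'$. By (5), each exchange lowers $Q$ by at least the increase in $\langle w,g\rangle$. Hence $\varepsilon(g)\ge\langle w,g'-g\rangle$. Both $w$ and $g'$ are nonincreasing along the path, so the rearrangement inequality gives $\langle w,g'\rangle\ge\langle w,t_{ab}g\rangle$. The claim follows. □

**Theorem 17.** *Let $\phi$ be $L$-smooth with margin $\alpha$ of gap $\gamma>0$, and let $\sigma$ sort $g$.*

*(i) If $p$ is dominance ordered, then $\delta(\sigma)\le\sqrt{8k^3L\,\varepsilon(g)}/\gamma$.*

*(ii) If $p$ is weakly order preserving, then $\delta(\sigma)\le4\sqrt{L\,\varepsilon(g)}/\gamma$. For no $n$ and $k$ can the constant $4$ be replaced by a number below $2$.*

*Proof.* Write $\varepsilon=\varepsilon(g)$. Smoothness gives $Q(g+h)\le Q(g)+\langle\nabla Q(g),h\rangle+L\|h\|^2/2$. Minimizing over $h$ shows that $\|\nabla Q(g)\|^2\le2L\varepsilon$. Consequently
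$$\varepsilon(g+h)\le\big(\sqrt\varepsilon+\sqrt{L/2}\,\|h\|\big)^2.\tag{6}$$

(i) For $x>0$, let $h$ add $x(k+1-r)$ to the score of $\sigma(r)$ for each $r\le k$. Then $\|h\|\le xk^{3/2}$. Put $s=\sigma^{-1}(g+h)$. The function $\phi(s,\cdot)$ is monotone, and the margin gives $\phi(s,t\iota)-\phi(s,\iota)\ge\gamma x$ for every transposition $t$ that moves $\iota$. So $F=\phi(s,\cdot)+\gamma x\mathbf 1_{\{\iota\}}$ is still monotone.

Adding an arbitrarily small positive multiple of an admissible function makes $F$ admissible. By Proposition 8 and passage to the limit, some Bayes ranking $\tau$ minimizes $C_F$. The inequality $C_F(\sigma)\ge C_F(\tau)$ reads
$$Q(g+h)-Q(\tau s)\ge\gamma x\,\delta(\sigma).$$
By (6), $\gamma x\,\delta(\sigma)\le(\sqrt\varepsilon+x\sqrt{Lk^3/2})^2$. Divide by $x$ and take the infimum over $x$.

(ii) Let $a,b,g'$ be as in Proposition 15. Lower $g'_a$ by $x$ and raise $g'_b$ by $x$. Proposition 16 and (6), applied at $g'$, give $2x(w_a-w_b)\le(\sqrt\varepsilon+x\sqrt L)^2$ for all $x>0$. Hence $w_a-w_b\le2\sqrt{L\varepsilon}$, and Proposition 15 gives the bound.

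For the last claim, let
$$p_\eta=\eta\mathbf 1_{\{\iota\}}+(1-\eta)/|Y_k|,\qquad0<\eta<1,\tag{7}$$
which is weakly order preserving. Take $\alpha_r=\gamma(k+1-r)$ and $\phi(g,y)=\frac L2\|g-v(y)/L\|^2$. This loss is $L$-smooth with margin $\alpha$, and $w_1-w_2=\gamma\eta$. Let $g$ be $w/L$ with its first two coordinates replaced by their mean. Then $\varepsilon(g)=\gamma^2\eta^2/(4L)$. The ranking $t_{12}$ sorts $g$ and has true regret $\eta$. □

### 4.4 Existing surrogate loss functions

Throughout this subsection, $p$ is weakly order preserving, $\sigma$ sorts $g$, and $\varepsilon=\varepsilon(g)$.

#### 4.4.1 Likelihood loss

Let $\theta_i=e^{g_i}$. Say that $i$ *remains at stage $r$* of $y$ if $i\notin\{y_1,\dots,y_{r-1}\}$. Let $Z_r(y)$ be the sum of $\theta_i$ over these objects, and define
$$\phi_\alpha(g,y)=\sum_{r\le k}\alpha_r\big(\log Z_r(y)-g_{y_r}\big).$$
The choice $\alpha_1=\dots=\alpha_k=1$ gives top-$k$ ListMLE [16]. Decreasing weights give a top-$k$ form of position-aware ListMLE [8].

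If $g_i\le g_j$ and $y\in Y_{ij}$, then $Z_r(y)\ge Z_r(t_{ij}y)$ for all $r$. Hence $\phi_\alpha$ has margin $\alpha$. Also $\partial_iQ=E_i-w_i$, where
$$E_i=E_i(g)=\sum_yp(y)\sum_{r\le k:\ i\text{ remains}}\frac{\alpha_r\theta_i}{Z_r(y)} .$$

**Proposition 18.** *For $\phi_\alpha$, every object $i$ satisfies*
$$\big|\sqrt{E_i}-\sqrt{w_i}\big|\le\sqrt\varepsilon.\tag{8}$$
*If $a$ is an ancestor of $b$ and $g_a\le g_b$, then $w_a-w_b\le4\sqrt{\alpha_1\varepsilon}$. If $\gamma>0$, then $\delta(\sigma)\le8\sqrt{\alpha_1\varepsilon}/\gamma$.*

*Proof.* Let $g^x$ be $g$ with $g_i$ lowered by $x\in\mathbb R$. As in Hunter's MM algorithm [7], we apply $\log z\le z-1$ to the ratios of the new and old $Z_r(y)$. This gives
$$\varepsilon(g^x)\le\varepsilon-E_i(1-e^{-x})+w_ix.\tag{9}$$
For $A,A'>0$ and $x=\frac12\log(A/A')$, the same inequality gives $A(1-e^{-x})-A'x\ge(\sqrt A-\sqrt{A'})^2$. For $A'=0$, let $x\to\infty$. Since $\varepsilon(g^x)\ge0$, (8) follows.

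Now take $i=a$ and $x\ge0$. Proposition 16 and (9) give $E_a(1-e^{-x})-w_bx\le\varepsilon$. Hence $\sqrt{E_a}\le\sqrt{w_b}+\sqrt\varepsilon$. With (8), we get $\sqrt{w_a}-\sqrt{w_b}\le2\sqrt\varepsilon$. The second claim follows because $w_a,w_b\le\alpha_1$, and the third follows from Proposition 15. □

For $k\ge2$, the weights of top-$k$ ListMLE have gap zero. Information about the order within the top $k$ then comes only from the terms $\log Z_r$, and the rate changes.

**Theorem 19.** *For top-$k$ ListMLE with $2\le k\le n$,*
$$\delta(\sigma)\le\min\big\{16\sqrt{nk\,\varepsilon},\ \ 8\,(k^2\varepsilon)^{1/3}\big\}.$$

*Proof.* Here $w=m$. Propositions 13 and 18 give $d_1\le\min(1,4\sqrt\varepsilon)$. Thus $d_1\le2\sqrt{nk\varepsilon}$ and $d_1^3\le4k^2\varepsilon$.

Replace $(g,\sigma)$ by $(g^\circ,\sigma^\circ)$, keep the value of $\varepsilon$, and write $d=\delta(\sigma)$. Since $4^{1/3}+256^{1/3}<8$, it suffices to prove
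$$d\le14\sqrt{nk\varepsilon}\qquad\text{and}\qquad d^3\le256k^2\varepsilon.\tag{10}$$
Both hold if $d\le10k\sqrt\varepsilon$, because $k\le n$ and $d\le1$. So assume $d>10k\sqrt\varepsilon$, and take $\bar g,g',c$ from Proposition 14. The vectors $g,\bar g,g'$ all have surrogate regret at most $\varepsilon$.

First, we bound the weight $T=\sum_{i>k}\theta_i$, which is the same for the three vectors. For $i\le k$ we have $1\ge w_i\ge p(\iota)\ge d$. So $\sqrt\varepsilon\le\sqrt{w_i}/20$, and (8) gives $E_i\ge w_i/2$. Since $T$ is the sum of the $n-k$ smallest weights, $Z_r(y)\ge T$ for all $y$ and $r\le k$. Hence $E_iT\le k\theta_i$. For each of the three vectors we obtain
$$T/\theta_i\le\min\{n,\ 2k/w_i\}\qquad(i\le k).\tag{11}$$

Second, we show that weights in the same block differ by a factor of at most two. For $r\le k$, let $\pi_r$ and $\bar\pi_r$ be the distributions on $\{r,\dots,n\}$ proportional to $e^{g_i}$ and to $e^{\bar g_i}$. Each $\phi(\cdot,y)$ is convex. Keeping only the label $\iota$, we get
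$$\varepsilon\ge\frac{Q(g)+Q(\bar g)}2-Q\Big(\frac{g+\bar g}2\Big)\ge-d\sum_{r\le k}\log\sum_{i\ge r}\sqrt{\pi_r(i)\bar\pi_r(i)}\ge\frac d2\sum_{r\le k}\Big(\sqrt{\bar\pi_r(r)}-\sqrt{\pi_r(r)}\Big)^2 .$$
The last step uses $-\log z\ge1-z$ and $1-\sum\sqrt{\pi\bar\pi}=\frac12\sum(\sqrt\pi-\sqrt{\bar\pi})^2$.

Let $x_r=(\bar g_r-g_r)_+$. Sorting minimizes the sums $\sum_{i\ge r}\theta_i$, so $\pi_r(r)\le e^{-x_r}\bar\pi_r(r)$ whenever $x_r>0$. By (11), $\bar\pi_r(r)\ge1/(k+2k/w_r)\ge d/(3k)$. Therefore
$$\varepsilon\ge\frac{d^2}{6k}\sum_{r\le k}\big(1-e^{-x_r/2}\big)^2 .$$
The Cauchy–Schwarz inequality gives $\sum_r(1-e^{-x_r/2})\le k\sqrt{6\varepsilon}/d<1/4$. Hence $\prod_re^{-x_r/2}\ge3/4$, and $\sum_rx_r<\log2$.

For each $b\in J$, some object $r\le b$ has position $\sigma^{-1}(r)>b$. Then $x_r=\bar g_r-\bar g_{\sigma^{-1}(r)}$ is a sum of consecutive differences of $\bar g$ that includes $\bar g_b-\bar g_{b+1}$. Thus $\sum_{b\in J}(\bar g_b-\bar g_{b+1})<\log2$, as claimed.

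Third, we evaluate $\theta$, $Z_r$ and $E$ at $g'$. Put $i=c$, $j=c+1$ and $t=t_{ij}$, so that $\theta_i\le\theta_j$. A stage at which both objects remain contributes nonnegatively to $E_j-E_i$. A stage of $y\in Y_{ij}$ at which $j$ remains and $i$ does not is paired with the same stage of $ty$. If $A$ is the total weight of the other remaining objects, the pair contributes
$$p(y)\frac{\theta_j}{\theta_j+A}-p(ty)\frac{\theta_i}{\theta_i+A}\ge\big(p(y)-p(ty)\big)\frac{\theta_j}{Z_r(y)}\ge0.\tag{12}$$

For $y\in H\cap Y_{ij}$, consider the stage $r$ with $y_r=j$. All earlier blocks have been removed, so every remaining object of $[k]$ has weight at most $2\theta_j$. By (11),
$$Z_r(y)/\theta_j\le N:=2k+\min\{n,2k/w_i\}.$$
It follows that $E_j-E_i\ge\Delta_c/N\ge d/N$. On the other hand, $w_j\le w_i$ and (8) give
$$E_j-E_i\le(\sqrt{w_i}+\sqrt\varepsilon)^2-(\sqrt{w_i}-\sqrt\varepsilon)^2=4\sqrt{w_i\varepsilon}.$$
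Consequently
$$d\le4\sqrt\varepsilon\,\Big(2k+\min\big\{n\sqrt{w_i},\ 2k/\sqrt{w_i}\big\}\Big).$$
The bracket is at most $2k+\sqrt{2nk}\le3.5\sqrt{nk}$. Since $d\le w_i\le1$, it is also at most $4k/\sqrt d$. This proves (10). □

To state that this bound is sharp, we use the calibration function [15]. Let $\Psi(\eta)$ be the infimum of $\varepsilon(g)$ over all weakly order preserving $p$, all $g$, and all $\sigma$ sorting $g$ with $\delta(\sigma)\ge\eta$.

**Proposition 20.** *For top-$k$ ListMLE with $2\le k\le n$ and $0<\eta\le1/4$,*
$$\frac1{768}\Big(\frac{\eta^3}{k^2}+\frac{\eta^2}{nk}\Big)\le\Psi(\eta)\le256\Big(\frac{\eta^3}{k^2}+\frac{\eta^2}{nk}\Big).$$

*Proof.* Theorem 19 gives $\eta^3/k^2\le512\Psi(\eta)$ and $\eta^2/(nk)\le256\Psi(\eta)$. This proves the left inequality.

For the right one, take $p=p_\eta$ from (7). The function $Q$ is invariant under adding a constant to all scores. It is at least $(1-\eta)(\max_i g_i-\frac1n\sum_ig_i)$. Hence it has a minimizer $g$, which we normalize by $\sum_i\theta_i=1$. Theorem 19 with $\varepsilon=0$ gives $\theta_1>\theta_2$. Stationarity gives $E_1=E_2=w_1$, and $w_1\le\eta+k/n$.

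For a uniformly random list, objects $1$ and $2$ both remain at stage $r$ with probability $\frac{(n-r+1)(n-r)}{n(n-1)}$. These numbers decrease and sum to $(n+1)/3$ over $r\le n$. So the first $k$ of them sum to at least $k/3$. Since $Z_r\le1$ and $1-\eta\ge3/4$, we get
$$w_1=E_2\ge\frac{k\theta_2}4,\qquad 0=E_1-E_2\ge\frac k4(\theta_1-\theta_2)-\frac{\eta\,\theta_2}{1-\theta_1}.$$
In the second estimate, the stages of the uniform part at which exactly one of the two objects remains contribute nonnegatively, by the pairing in (12). The last term comes from stage $2$ of the extra mass on $\iota$.

As $\theta_2\le1-\theta_1$, we have $\theta_1-\theta_2\le4\eta/k\le1/2$. So $\theta_1\le3/4$, and then $\theta_1-\theta_2\le16\eta\theta_2/k\le64\eta w_1/k^2$. Every ranking that sorts $t_{12}g$ has true regret $\eta$, while
$$\varepsilon(t_{12}g)=\eta\log\frac{1-\theta_2}{1-\theta_1}\le4\eta(\theta_1-\theta_2)\le\frac{256\,\eta^2}{k^2}\Big(\eta+\frac kn\Big).\qquad\square$$

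The ties in $p_\eta$ are not essential. Mixing in a Luce distribution with strictly decreasing weights makes it order preserving. As the mixing weight tends to zero, the true regret converges. The limiting surrogate regret is no larger, because $\varepsilon(g)$ is convex in $p$.

Thus, even in the setting of Theorem 3 with $k=2$, top-$k$ ListMLE has no regret bound that is uniform in $n$ and has exponent above $1/3$. By contrast, the weights $\alpha_r=(k+1-r)/k$ in Proposition 18 give
$$\delta(\sigma)\le8k\sqrt\varepsilon\qquad\text{for every }n.$$
These weights are at most one, so the gain does not come from scaling up the loss.

#### 4.4.2 Cosine loss

The modified mapping of [16] has the form $\psi_y=v(y)+c\mathbf 1$, where $c$ is a constant and the weights have gap $\gamma>0$. Its norm $\nu$ does not depend on $y$. For $g\ne0$, the cosine loss is $\phi(g,y)=\frac12\big(1-\langle\psi_y,g\rangle/(\nu\|g\|)\big)$.

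**Proposition 21.** *For the modified cosine loss, $\delta(\sigma)\le\nu\sqrt{32\,\varepsilon}/\gamma$.*

*Proof.* The loss satisfies (S1) and (S2). Propositions 13–15 only permute scores, so they apply on $g\ne0$. Let $\bar\psi=w+c\mathbf 1$ and $z=\|\bar\psi\|\,g/\|g\|$. Then $\varepsilon=(\|\bar\psi\|-\langle\bar\psi,g\rangle/\|g\|)/(2\nu)$, and hence
$$\|\bar\psi-z\|^2=4\nu\|\bar\psi\|\varepsilon\le4\nu^2\varepsilon.$$
If $g_a\le g_b$, then $w_a-w_b\le\sqrt2\,\|\bar\psi-z\|\le\nu\sqrt{8\varepsilon}$. The same holds with $g$ replaced by any $g'$ with $Q(g')\le Q(g)$. Apply Proposition 15. □

#### 4.4.3 Cross entropy loss

For $1\le l\le n-1$, let $P_l(\cdot\mid g)$ be the Luce distribution on lists of length $l$. With $\psi_y$ as above, let
$$\phi(g,y)=D\big(P_l(\cdot\mid\psi_y)\,\|\,P_l(\cdot\mid g)\big).$$
The case $l=n-1$ is the modified cross entropy loss of [16], and $l=1$ is the top-one form of ListNet [4].

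Under $P_l(\cdot\mid\psi_y)$, let $\kappa_r$ be the probability that $y_r$ appears. Let $\kappa_{k+1}$ be the corresponding probability for an object outside $y$, or zero if $k=n$. These numbers do not depend on $y$. Put $\gamma'=\min_{r\le k}(\kappa_r-\kappa_{r+1})$.

**Proposition 22.** *We have $\gamma'>0$ and $\delta(\sigma)\le\sqrt{8l\,\varepsilon}/\gamma'$.*

*Proof.* Up to an additive constant, $\phi(\cdot,y)$ is the conditional risk of top-$l$ ListMLE under $P_l(\cdot\mid\psi_y)$. If $y\in Y_{ij}$, then $\psi_y$ is larger at $i$ than at $j$, and the product formula of the Luce model gives $i\succ j$ for this distribution.

Since $l<n$, some list of length $l$ contains $i$ but not $j$. So (4), with unit weights, shows that $i$ appears with larger probability than $j$. Hence $\gamma'>0$. By (S1) and (5), $\phi$ has margin $(\kappa_r-\kappa_{k+1})_{r\le k}$.

The Hessian of $\phi$ is an average of sums of $l$ multinomial covariance matrices, each of norm at most $1/2$. Theorem 17(ii) applies with $L=l/2$. □

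## 5 Conclusion

We have characterized the probability spaces on which all order sensitive losses are consistent with the top-$k$ true loss, and have proved regret bounds for the three standard listwise losses. For top-$k$ ListMLE with $k\ge2$, the calibration function has order $\eta^3/k^2+\eta^2/(nk)$. Linear position weights remove the resulting slowdown on long lists.

Two quantitative questions remain. (1) The best constant in Theorem 17(ii) lies between $2$ and $4$, and we have not determined it. (2) We do not know whether the factor $k^{3/2}$ in Theorem 17(i) is needed.
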